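# A cube-root continuation method for monotone linear complementarity problems with small active sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, Harker and Pınar observed that continuation on the normal map can exploit a small active set by reducing the dimension of its Newton systems. This paper shows that a small active set can also reduce their number. Consider a monotone linear complementarity problem of order $n$ whose solution is unique, is nondegenerate, and has at most $k$ positive components. A deterministic continuation method is proposed that finds the solution with $O((nk)^{1/3}(k+L))$ Newton systems, up to powers of $\log n$, where $L$ is the logarithm of a condition measure. The classical interior point bound is $O(\sqrt n\,L)$. The result extends to warm starts from a complementary basis with at most $k$ wrong indices. Conversely, every deterministic method that accesses the matrix only through Newton systems needs $\Omega(n^{1/3})$ of them, even when $k=1$ and $L=O(\log n)$. The exponent $1/3$ of $n$ is therefore optimal in this model.

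*Keywords:* Linear complementarity problem; Continuation method; Active set; Warm start; Iteration complexity

## 1. Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, let $f(x)=Mx+q$. The linear complementarity problem (LCP) asks for a vector $x$ with
$$x\ge 0,\qquad f(x)\ge 0,\qquad x^{\mathrm T}f(x)=0 .$$
The problem and its matrix are called monotone if $v^{\mathrm T}Mv\ge0$ for all $v$. This class contains linear and convex quadratic programming. For a solution $x^*$, we call $\{i:x_i^*>0\}$ its *active set* and $\chi=\min_i(x_i^*+f_i(x^*))$ its *margin*. The solution is *nondegenerate* if $\chi>0$.

Chen, Harker and Pınar [1] start from the normal map equation $f(z_+)+z_-=0$. They replace the plus function by an approximation $p$ of Chen and Mangasarian [2], fix two vectors $a$ and $b$, and follow the solutions of
$$(1-u)f(p(z,ua))-p(-z,ua)+ub=0\tag{1}$$
from $u=1$ to $u=0$. When $p$ derives from a density with finite support, the indices that appear inactive drop out of the Newton corrector. The value of this reduction on large problems is left to future research in [1]. Behind it lies a more basic question: how much easier is a problem whose active set is small, or nearly known?

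We measure work by the number of *Newton systems*
$$(I-D)v+DMv=r,\tag{2}$$
where $D$ is diagonal with entries in $[0,1]$. To solve (2) means to obtain $v$ and $Mv$, or to learn that the system is singular. The choice $D=0$ evaluates $f$. Entries in $\{0,1\}$ give the reduced systems of active set methods, and entries in $(0,1)$ give those of interior point methods. The corrector $((1-u)MD+I-D)d=r$ of [1] takes the form (2) after setting $v=Dd$ and scaling rows.

Interior point methods need $O(\sqrt n\,L)$ Newton systems to reduce the complementarity gap by a factor $e^L$ [3]. The recent bounds of Ma, Végh and Vladu [4] retain the factor $\sqrt n$ in the monotone case. A polynomial bound for a smoothing method appears in [5]. Smaller iteration counts are known for special matrices, such as linear programs of low rank [6], unit capacity flows [7] and M-matrices [8]. The factor $n^{1/3}$ also occurs in approximate flow and $\ell_\infty$ regression algorithms [9,10], with polynomial dependence on the accuracy. The warm start bounds of [11] depend on the size of a change in the data. To our knowledge, no earlier result lowers the exponent $1/2$ for arbitrary monotone matrices on the strength of a small active set.

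This paper proposes a method with the bound
$$O\big((nk)^{1/3}\log^4 n\;(k\log^2 n+L)\big),\tag{3}$$
where $L$ is defined in (15). Within this many Newton systems, it finds a unique nondegenerate solution with at most $k$ positive components exactly. For symmetric monotone $M$, it comes within $\epsilon$ of the quadratic objective value of any nonnegative $k$-sparse point, with no assumption on the solution. The bound (3) improves on $\sqrt n\,L$ by a power of $n$ if $k\le n^{\gamma}$ with $\gamma<1/8$, or with $\gamma<1/2$ when $L\ge k$. We also prove that its exponent of $n$ is optimal for deterministic methods that access $M$ only through (2).

The method revises the analogues of $a$ and $b$ in (1) at every iteration. Components that try to grow very quickly are held back by enlarging $b$, and their weights are doubled. Holding back an inactive component does no harm, and the doubling limits how often an active one is held back.

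Several ingredients are borrowed. The doubling argument is due to Clarkson [12], and Mądry [7] lengthened interior point steps by perturbing the problem. Our corrector uses Halpern's iteration [13] with its known analysis [14,15]. The exponent $2/3$ in Section 4 was obtained for convex minimization by Carmon et al. [10], and higher-order methods for monotone problems are studied in [16]. No priority is claimed for that acceleration principle.

Section 2 introduces a scalar function that limits the size of a step. Section 3 applies it to the LCP. Section 4 treats the corrector subproblems. Section 5 states the algorithm and its complexity, and Section 6 proves the lower bounds.

Throughout, $n\ge2$, arithmetic is exact, and $\|\cdot\|$ is the Euclidean or spectral norm. We write $\mathbf 1$ for the vector of ones, $e_j$ for a unit vector, and $X=\operatorname{diag}(x)$. For symmetric $M$, put $Q(x)=\frac12x^{\mathrm T}Mx+q^{\mathrm T}x$.

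## 2. A stiffened interior point function

For the interior point plus-smooth function of [1], the product of $x=p(z,u)$ and $y=p(-z,u)$ does not depend on $z$. Multiplying $x$ by $t$ thus multiplies $y$ by $1/t$. We stiffen this relation at both ends.

Fix $1\le k\le n$ and set
$$\theta=\tfrac1{40},\quad c=10^{-4},\quad \nu=10^7n,\quad K=10^7k\ln\nu,\quad \lambda=\lceil\log_2(9K\nu^2)\rceil .$$
The constants have not been optimized. On the interval $\mathcal I=[\theta/2,\,2K]$, define
$$g(t)=\frac1t+g_-(t)-g_+(t),\qquad g_-(t)=(\theta/t)^\lambda,\qquad g_+(t)=(t/K)^\lambda .$$
Extend $g$ to $\mathbb R$ by its tangents at the endpoints of $\mathcal I$.

**Proposition 1.** *The function $g$ is continuously differentiable and has the following properties.*

1. *$1/(4K^2)\le -g'(t)\le10^4\lambda2^\lambda$ for all $t$.*
2. *$|g'(t)|\le\frac32|g'(t')|$ whenever $|t-t'|\le 1/(200(\lambda+1))$.*
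3. *$g(t)\ge2^\lambda$ for $t\le\theta/2$, and $g(t)\le-2^{\lambda-1}$ for $t\ge2K$.*
4. *For $t\in\mathcal I$, we have $tg_-(t)\le\theta(1+g_-(t))$ and*
$$(1-t)g(t)\ge\tfrac12g_-(t)+\tfrac12tg_+(t)-2 .$$

**Proof.** On $\mathcal I$ we have $t\ge1/80$, $g_\pm(t)\le2^\lambda$, and
$$-g'(t)=t^{-2}+\lambda\,(g_-(t)+g_+(t))/t .$$
This gives Result (1). The right side is a positive combination of powers of $t$ with exponents at most $\lambda+1$ in absolute value. Hence $\ln(-g')$ has Lipschitz constant $80(\lambda+1)$ on $\mathbb R$, and Result (2) follows from $e^{0.4}<3/2$. Result (3) follows by evaluating the decreasing function $g$ at the endpoints.

For Result (4), note that $tg_-\le\theta g_-$ if $t\le\theta$, and $tg_-\le\theta$ otherwise. Consequently $(1-t)g_-\ge g_-/2-\theta$. Since $g_+\le1/2$ for $t\le2$, we also have $(t-1)g_+\ge tg_+/2-1/2$. Add these two inequalities to $(1-t)/t\ge-1$. □

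## 3. Application to the linear complementarity problem

In this section $M$ is monotone.

### 3.1. The smooth equation

A *state* consists of three strictly positive vectors $x$, $b$ and $\omega$. It determines
$$y=f(x)+b,\qquad u=x^{\mathrm T}y+x^{\mathrm T}b,\qquad a_i=\frac12\Big(\frac{\omega_i}{\mathbf 1^{\mathrm T}\omega}+\frac1n\Big).$$
Thus $\sum_ia_i=1$ and $a_i\ge1/(2n)$. The state is *admissible* if $y>0$ and
$$x_iy_i\ge c\,u\,a_i\quad\text{for all } i.\tag{4}$$

The next point will be $Xs$, where $s$ is an approximate zero of the map $h$ defined by
$$h_i(s)=\frac{x_i}{u}\Big(f_i(Xs)+\frac{\tau(s)}4\,b_i\Big)-\theta a_i\,g(s_i),\qquad \tau(s)=\frac{b^{\mathrm T}Xs}{b^{\mathrm T}x}.\tag{5}$$
Call $s$ *acceptable* if $|h_i(s)|\le ca_i/(2K)$ for all $i$. For such an $s$, the next state is
$$x^+=Xs,\qquad b_i^+=\frac{\tau(s)}4\,b_i+\frac{\theta ua_i}{x_i}\,g_+(s_i),\qquad \omega_i^+=\begin{cases}2\omega_i&\text{if } s_i>K/2,\\ \omega_i&\text{otherwise.}\end{cases}\tag{6}$$

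### 3.2. Boundedness of a step

**Proposition 2.** *Let the state be admissible and let $s$ be acceptable.*

1. *Every $s_i$ lies in $\mathcal I$, and*
$$\theta\sum_ia_ig_-(s_i)+\theta\sum_ia_is_ig_+(s_i)+c\sum_ia_is_i\le4 .\tag{7}$$
2. *$\|s-\mathbf 1\|^2\le17nK/c$.*
3. *The next state is admissible, and $(x^+)^{\mathrm T}y^+\le u/6$.*

**Proof.** Put $\tau=\tau(s)$, $\sigma=x^{\mathrm T}b/u\in(0,1)$, and $w_i=x_iy_i/u-h_i(s)$. By (4), $w_i\ge ca_i/2$ and $\sum_iw_i\le\frac32(1-\sigma)$. Substituting (5) into $(Xs-x)^{\mathrm T}(f(Xs)-f(x))\ge0$ gives
$$\sum_iE_i+\sigma(\tau-1)\Big(\frac\tau4-1\Big)\le\frac32(1-\sigma),\qquad E_i=\theta a_i(1-s_i)g(s_i)+w_is_i .\tag{8}$$
Since $(\tau-1)(\tau/4-1)\ge-9/16$, it follows that $\sum_iE_i\le3/2$.

If $s_i\in\mathcal I$, then $E_i\ge-2\theta a_i$ by Proposition 1(4). If $s_i\notin\mathcal I$, then $E_i\ge3$ by Proposition 1(3), because $\theta a_i2^{\lambda-1}\ge3$ and $0<w_i\le3/2$. One index of the second kind would give $\sum_iE_i\ge3-2\theta>3/2$. Hence every $s_i$ lies in $\mathcal I$, and Proposition 1(4) yields (7).

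By (7), $\sum_is_i\le8n/c$. Result (2) follows from $(s_i-1)^2\le1+2Ks_i$.

For Result (3), observe that $x^+>0$, $\tau>0$ and $b^+>0$. By (5) and (6),
$$x_i^+y_i^+=u\big[s_ih_i(s)+\theta a_i(1+s_ig_-(s_i))\big],\qquad |s_ih_i(s)|\le ca_i .$$
Therefore $x_i^+y_i^+\ge ua_i/80$. Proposition 1(4) and (7) also give
$$(x^+)^{\mathrm T}y^+\le u(c+\theta+\theta^2+4\theta)\le u/6 .$$
Next, $(\tau-1)(\tau/4-1)\ge(\tau^2-17)/8$ and $\sum_iE_i\ge-2\theta$, so (8) implies $\sigma\tau^2/4\le9$. Hence
$$(x^+)^{\mathrm T}b^+=\frac{\tau^2}4\,x^{\mathrm T}b+\theta u\sum_ia_is_ig_+(s_i)\le13u .\tag{9}$$
Thus $u^+\le14u$. Since $a_i^+\le2a_i$, we obtain $x_i^+y_i^+\ge u^+a_i^+/2240\ge cu^+a_i^+$. □

### 3.3. Decrease of a potential function

Fix a comparison point $\bar x\ge0$ whose support $\alpha$ has at most $k$ elements. The method does not know $\bar x$. For an admissible state, define
$$\beta=\frac{b^{\mathrm T}\bar x}{\sqrt{b^{\mathrm T}x}},\qquad \Phi=u+\beta^2,\qquad \Delta=f(x)^{\mathrm T}(x-\bar x)+y^{\mathrm T}\bar x .$$
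We consider states that satisfy
$$f(x)^{\mathrm T}(x-\bar x)\ge0 .\tag{10}$$
This is automatic if $\bar x$ solves the LCP, since then
$$f(x)^{\mathrm T}(x-\bar x)=(x-\bar x)^{\mathrm T}M(x-\bar x)+x^{\mathrm T}f(\bar x).\tag{11}$$

Substituting $f(x)=y-b$ shows that $\Delta=x^{\mathrm T}y-x^{\mathrm T}b+\beta\sqrt{x^{\mathrm T}b}$. Under (10) we have $\Delta\ge0$, and hence $x^{\mathrm T}b\le2x^{\mathrm T}y+\beta^2$. Consequently
$$y^{\mathrm T}\bar x\le\Delta\le\min\{\Phi,\sqrt{2u\Phi}\},\qquad u\le3x^{\mathrm T}y+\beta^2 .\tag{12}$$

**Proposition 3.** *In the setting of Proposition 2, suppose that both $x$ and $x^+$ satisfy (10). Then $\Phi^+\le\nu^2\Phi$. If no weight $\omega_i$ with $i\in\alpha$ is doubled, then $\Phi^+\le\frac34\Phi$.*

**Proof.** By $s_i\ge1/80$, (4) and (12),
$$\frac{\bar x_i}{x_i^+}\le\frac{80\,\bar x_iy_i}{x_iy_i}\le\frac{160n\Delta}{cu}\le0.16\,\nu\sqrt{2\Phi/u}.$$
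Let $B=\theta\sum_{i\in\alpha}a_is_ig_+(s_i)$. Then (6) gives
$$(b^+)^{\mathrm T}\bar x\le\frac\tau4\,b^{\mathrm T}\bar x+uB\max_i\frac{\bar x_i}{x_i^+}.$$
By (9), $(b^+)^{\mathrm T}x^+$ is at least $\tau^2x^{\mathrm T}b/4$ and at least $uB$. Using these two bounds on the two respective terms,
$$\beta^+\le\beta/2+0.16\,\nu\sqrt{2B\Phi}.$$
Proposition 2(3) and (12), applied to the new state, give $\Phi^+\le u/2+2(\beta^+)^2$. The triangle inequality in the plane now yields
$$\sqrt{\Phi^+}\le\big(2^{-1/2}+0.32\,\nu\sqrt B\big)\sqrt\Phi .$$
By (7), $B\le4$, so the factor is at most $\nu$. If $s_i\le K/2$ for all $i\in\alpha$, then $B\le K2^{-\lambda}\le1/(9\nu^2)$, and the factor is less than $\sqrt{3/4}$. □

**Proposition 4.** *Start from an admissible state with $\omega=\mathbf 1$ and take $T$ acceptable steps. If all states satisfy (10), then*
$$\ln\Phi_T\le\ln\Phi_0-T/5+3k\ln\nu\,\log_2n .$$

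**Proof.** By (7), the indices with $s_i>K/2$ have total $a$-weight at most $8/(cK)$. Each step therefore multiplies $\mathbf 1^{\mathrm T}\omega$ by at most $1+16/(cK)$. No weight exceeds this sum, so each is doubled at most $\log_2n+24T/(cK)$ times. The number of steps that double a weight in $\alpha$ is thus at most
$$N=k\log_2n+\frac{0.024\,T}{\ln\nu}.$$
By Proposition 3, $\ln(\Phi_T/\Phi_0)\le-T\ln\frac43+3N\ln\nu$. The result follows from $\ln\frac43-0.072>\frac15$. □

## 4. Subproblems arising from the corrector step

It remains to find an acceptable step. Consider a map
$$F(s)=As+d+\psi(s),\qquad \psi(s)=(\psi_1(s_1),\dots,\psi_n(s_n))^{\mathrm T},$$
where $A$ is monotone and each $\psi_i$ is continuously differentiable. For given $\Theta\ge2$ and $\delta\in[1/\Theta,1]$, assume:

(C1) $1/\Theta\le\psi_i'\le\Theta$;

(C2) $\psi_i'(t)\le\frac32\psi_i'(t')$ whenever $|t-t'|\le\delta$.

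In this section, a *solve* is a linear system with matrix $A+D$, where $D$ is positive diagonal. For $\mu\ge0$ and $z\in\mathbb R^n$, the map
$$H(s)=F(s)+\mu(s-z)$$
is continuous and strongly monotone with modulus $\mu+1/\Theta$. It therefore has a unique zero $s^\circ$ [17]. The next two lemmas bound the cost of finding $s^\circ$ from a predicted point $\hat s$.

**Lemma 1.** *Suppose that $\|\hat s-s^\circ\|\le\delta$ or $\mu\ge2\Theta$. Then $l\ge1$ solves give a point $s^l$ with $\|s^l-s^\circ\|\le\Theta2^{-l}\|\hat s-s^\circ\|$. If $\mu=0$, then also $\|F(s^l)\|\le3\Theta^22^{-l}$.*

**Proof.** Absorb $\mu(s-z)$ into $\psi$. This preserves (C2), and if $\mu\ge2\Theta$ then (C2) holds for all $t,t'$. In that case put $\bar s=s$. Otherwise, let $\bar s$ be the projection of $s$ onto the box $\hat s+[-\delta,\delta]^n$, which contains $s^\circ$. With $D=\operatorname{diag}(\psi_i'(\hat s_i))$ and $s^0=\hat s$, iterate
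$$(A+D)s^{l+1}=D\bar s^l-\psi(\bar s^l)-d .$$
By the mean value theorem, $(A+D)(s^{l+1}-s^\circ)=E(\bar s^l-s^\circ)$, where $E$ is diagonal and $|E_{ii}|\le D_{ii}/2$. Multiplying by $(s^{l+1}-s^\circ)^{\mathrm T}$ and using monotonicity shows that $\|D^{1/2}(s^l-s^\circ)\|$ is at least halved in each iteration. The entries of $D$ differ by a factor of at most $\Theta^2$, which proves the first claim.

If $\mu=0$, then $F(s^l)=\psi(s^l)-\psi(\bar s^{l-1})-D(s^l-\bar s^{l-1})$. Its norm is at most $\Theta\|s^l-\bar s^{l-1}\|\le3\Theta^22^{-l}$. □

**Lemma 2.** *Let $\rho=\|\hat s-s^\circ\|\le3\Theta$ and $0<\eta\le1$. Without knowing $\rho$, one can find $s^\circ$ to within $\eta$ using $O((1+\rho/\delta)\log\Theta\,\log(\Theta/\eta))$ solves.*

**Proof.** For $\sigma\ge0$, let $s(\sigma)$ be the zero of $H(s)+\sigma(s-\hat s)$, a map of the same form as $H$. Monotonicity gives $(\hat s-s(\sigma))^{\mathrm T}(s(\sigma)-s^\circ)\ge0$, so $\|s(\sigma)-\hat s\|\le\rho$. For $0\le\sigma'<\sigma$, strong monotonicity gives
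$$\|s(\sigma')-s(\sigma)\|\le\frac{\sigma-\sigma'}{\sigma'+1/\Theta}\,\|s(\sigma)-\hat s\|.$$

Start at $\sigma=2\Theta$, where Lemma 1 applies to $\hat s$. Given $\tilde s$ within $\delta/2$ of $s(\sigma)$, put $\tilde\rho=\|\tilde s-\hat s\|+\delta/2$. Then $\|s(\sigma)-\hat s\|\le\tilde\rho\le\rho+\delta$. Choose the smallest $\sigma'\ge0$ with
$$\sigma+1/\Theta\le\Big(1+\frac{\delta}{2\tilde\rho}\Big)(\sigma'+1/\Theta).$$
Now $\|\tilde s-s(\sigma')\|\le\delta$, and Lemma 1 restores the accuracy $\delta/2$ in $O(\log\Theta)$ solves. The value $\sigma=0$ is reached after $O((1+\rho/\delta)\log\Theta)$ such steps. A last use of Lemma 1 gives the accuracy $\eta$. □

**Proposition 5.** *Let $s^*$ be the zero of $F$. Suppose that $s^0$ and $R\in[1,\Theta]$ are given, with $\|s^0-s^*\|\le R$ and $\|F(s^0)\|\le\Theta$. Then a point with $\|F(s)\|\le1/\Theta$ can be found using $O((R/\delta)^{2/3}\log^3\Theta)$ solves.*

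**Proof.** Put $\bar R=2R$ and $m=\lceil(\bar R/\delta)^{2/3}\rceil$. For $\gamma>0$, let $J_\gamma=(I+\gamma F)^{-1}$ and $G_\gamma=I-J_\gamma=\gamma F\circ J_\gamma$. Monotonicity implies
$$(G_\gamma(z)-G_\gamma(z'))^{\mathrm T}(z-z')\ge\|G_\gamma(z)-G_\gamma(z')\|^2 .\tag{13}$$
Thus $J_\gamma$ and $G_\gamma$ are nonexpansive, and $\|G_\gamma(z)\|\le\gamma\|F(z)\|$.

*An exact stage.* A stage starts from a pair $(z^m,\gamma)$ satisfying
$$\|z^m-s^*\|\le\bar R,\qquad\|G_\gamma(z^m)\|\le\bar R/m .\tag{14}$$
It computes
$$z^{i+1}=\frac{z^m+iJ_\gamma(z^i)}{i+1},\qquad i=m,\dots,5m-1,$$
and returns $z^+=J_\gamma(z^{5m})$. Write $G^i=G_\gamma(z^i)$ and
$$V_i=i\,(G^i)^{\mathrm T}(z^i-z^m)+\tfrac12i(i-1)\|G^i\|^2 .$$
The recursion can be written in the two forms
$$i(z^{i+1}-z^i)=z^m-z^{i+1}-iG^i,\qquad (i+1)(z^{i+1}-z^i)=z^m-z^i-iG^i .$$
Pair the first with $(i+1)G^{i+1}$, pair the second with $iG^i$, and subtract. This gives
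$$i(i+1)(G^{i+1}-G^i)^{\mathrm T}(z^{i+1}-z^i)=V_i-V_{i+1}+\tfrac12i(i+1)\|G^{i+1}-G^i\|^2 .$$
By (13), $V_i-V_{i+1}\ge\frac12i(i+1)\|G^{i+1}-G^i\|^2$.

By (14), $V_m\le\bar R^2/2$. Applying (13) with $z'=s^*$ gives
$$V_i\ge\tfrac12i^2\|G^i\|^2-i\bar R\|G^i\|\ge-\bar R^2/2 .$$
Hence $5m\|G^{5m}\|\le(1+\sqrt2)\bar R$ and $\sum_i\frac12i(i+1)\|G^{i+1}-G^i\|^2\le\bar R^2$. By the Cauchy–Schwarz inequality,
$$\sum_{i=m}^{5m-1}\|G^{i+1}-G^i\|\le\bar R\sqrt{2/m}\le\sqrt2\,\delta m .$$
Moreover, $\|z^+-s^*\|\le\|z^m-s^*\|$ and $\|G_{2\gamma}(z^+)\|\le2\|G^{5m}\|\le0.97\bar R/m$. Thus $(z^+,2\gamma)$ satisfies (14).

*The sequence of stages.* Begin with $z^m=s^0$ and $\gamma=1/(m\Theta)$. Double $\gamma$ after each stage, and stop after the first stage with $\gamma\ge2\Theta^3$. The number $S$ of stages is $O(\log\Theta)$. In the last one,
$$\|z^+-s^*\|\le\Theta\|G^{5m}\|/\gamma\le\delta/2 .$$

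*Inexact evaluation.* Compute each value of $J_\gamma$ by Lemma 2, to accuracy $\eta=\delta/(200Sm^2)$. Let $\tilde z^i$ be the computed iterates, and let $\tilde s^i$ be the computed value of $J_\gamma(\tilde z^i)$. Compare each stage with the exact stage from the same starting pair. Nonexpansiveness gives $\|\tilde z^i-z^i\|\le4m\eta$, and the output has error at most $5m\eta=\delta/(40Sm)$. This is less than $0.03\bar R/m$, and the errors of all stages total at most $\delta/40\le R$. Hence (14) is maintained.

Use $\tilde z^m$ as the first predicted point of a stage. Its error is at most $\bar R/m\le\delta m$. Afterwards, predict $J_\gamma(\tilde z^{i+1})$ by $\tilde s^i+\tilde z^{i+1}-\tilde z^i$. The error is at most
$$\|G_\gamma(\tilde z^{i+1})-G_\gamma(\tilde z^i)\|+\eta\le\|G^{i+1}-G^i\|+\delta .$$
Each prediction error is at most $3\Theta$, and their sum is $O(\delta m)$. By Lemma 2, a stage needs $O(m\log^2\Theta)$ solves. The last output is within $\delta$ of $s^*$, and Lemma 1 completes the computation. □

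## 5. Proposed algorithm and complexity results

**Continuation method:**

*Step 0:* Put $\phi=1+\|f(\mathbf 1)\|_\infty$. Set $x=\omega=\mathbf 1$ and $b=2\phi\mathbf 1-f(\mathbf 1)$.

*Step 1:* Compute $y$, $u$ and $a$ as in Section 3.1.

*Step 2:* Find an acceptable $s$ by applying Proposition 5 to $h$, with $s^0=\mathbf 1$.

*Step 3:* Update $(x,b,\omega)$ by (6), and go to Step 1.

### 5.1. Number of Newton systems

**Theorem 1.** *Let $M$ be monotone. Each iteration of the method uses $O((nk)^{1/3}\log^4n)$ Newton systems and no other access to $M$.*

*Let $\bar x\ge0$ have at most $k$ positive components, let $0<\epsilon\le1$, and put*
$$L=\ln\frac{n\,(1+\|f(\mathbf 1)\|_\infty)(1+\|\bar x\|^2)}{\epsilon}.\tag{15}$$
*After $T\ge15k\ln\nu\,\log_2n+5L+15$ iterations, the following statements hold.*

1. *Some iterate $x>0$ satisfies $f(x)^{\mathrm T}(x-\bar x)\le\epsilon$. In particular, if $M$ is symmetric, the best iterate satisfies $Q(x)\le Q(\bar x)+\epsilon$.*
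2. *If $\bar x$ solves the LCP, the last iterate satisfies $(x-\bar x)^{\mathrm T}M(x-\bar x)+x^{\mathrm T}f(\bar x)\le\epsilon$.*
3. *If $\bar x$ is a solution with margin $\chi>0$ and $\epsilon\le\chi^2/\nu$, then at the last iterate $\{i:x_i>y_i\}$ is the active set of $\bar x$. If $\bar x$ is also the only solution, one reduced system of dimension at most $k$ gives it exactly.*

**Proof.** Initially $y=2\phi\mathbf 1$ and $\phi\le b_i\le3\phi$, so $u\le5n\phi$. The initial state is therefore admissible, and
$$\Phi_0\le\phi(5n+9\|\bar x\|^2)\le9\epsilon e^L .$$
All later states are admissible by Proposition 2.

The map $h$ has the form considered in Section 4, with
$$A=\frac1uX\Big(M+\frac{bb^{\mathrm T}}{4\,b^{\mathrm T}x}\Big)X,\qquad d=\frac{Xq}u,\qquad\psi_i=-\theta a_ig .$$
Its exact zero is acceptable, so Proposition 2(2) allows $R^2=17nK/c$. Also $\|h(\mathbf 1)\|\le2$. Take $\delta=1/(200(\lambda+1))$, and let $\Theta$ be a sufficiently large fixed power of $n$. By Proposition 1, the hypotheses of Proposition 5 hold, and a residual of $1/\Theta$ is acceptable. Notice that $\Theta$ does not depend on $M$, $q$ or the state.

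Since $R^2=O(nk\log n)$ and $1/\delta=O(\log n)$, Step 2 needs $O((nk)^{1/3}\log^4n)$ solves. By diagonal scaling and the Sherman–Morrison formula, each solve reduces to two systems of the form (2).

If some iterate violates (10), the first assertion of Result (1) is immediate. Otherwise Proposition 4 gives $\Phi_T\le\epsilon$, and (12) gives $\Delta\le\epsilon$ at the last iterate. Convexity of $Q$ completes Result (1), and (11) gives Result (2).

For Result (3), let $\bar x_i>0$. Then $y_i\le\Delta/\chi$, and by (12) and (4),
$$y_i^2\le\frac{2u\Phi}{\chi^2}\le\frac{2u}\nu<\frac{cu}{2n}\le x_iy_i .$$
Thus $x_i>y_i$. If $\bar x_i=0$, then (11) gives $x_i\le\Delta/\chi$, and the same computation shows that $x_i<y_i$.

Finally, let $\alpha$ be the active set. If $M_{\alpha\alpha}$ were singular, nondegeneracy would allow a small move from $\bar x$ along a null vector, giving a second solution. Under uniqueness, therefore, $\bar x_\alpha=-M_{\alpha\alpha}^{-1}q_\alpha$. □

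Theorem 1 gives the bound (3). For a unique nondegenerate solution, neither $L$ nor $k$ has to be known. The iterates do not depend on $L$, and the candidate active set can be tested after each iteration by one reduced system. Interleaving runs with $k=1,2,4,\dots,n$ costs one more factor of $\log n$.

### 5.2. Warm starts

**Corollary 1.** *Let a monotone LCP have a unique solution, with active set $\alpha$ and margin $\chi>0$. Suppose a set $\hat\alpha$ is given such that $M_{\hat\alpha\hat\alpha}$ is nonsingular and $\hat\alpha$ differs from $\alpha$ in at most $k$ indices. Then the solution can be found within the bound (3). Here $L$ is the value (15) for the problem obtained by a principal pivot on $\hat\alpha$, with $\bar x$ its solution and $\epsilon=\min\{1,\chi^2/\nu\}$.*

**Proof.** The pivot exchanges $x_i$ and $f_i(x)$ for $i\in\hat\alpha$. It preserves monotonicity, uniqueness and the margin. The new active set is the symmetric difference of $\alpha$ and $\hat\alpha$. A system (2) for the new matrix is a system (2) for $M$, with $D_{ii}$ replaced by $1-D_{ii}$ on $\hat\alpha$. One further system gives the new constant vector. Apply Theorem 1(3). □

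The set $\alpha$ may be large here, and the basic solution of $\hat\alpha$ need not be feasible or close to the solution. For example, the corollary covers a linear program with a nondegenerate primal-dual optimal basis, started from any basis within $k/2$ column exchanges of it.

## 6. Lower bounds

We now consider deterministic algorithms that know $n$ and $q$ and access $M$ only through systems (2). They may choose $D$ and $r$ adaptively, and all other computation is free. The argument constructs a resisting oracle in the sense of Nemirovsky and Yudin [18].

### 6.1. A resisting oracle

**Lemma 3.** *Let $n\ge30T^3$. Suppose that a positive diagonal matrix $\Gamma$ and a vector $r$ are presented in each of $T$ rounds. In round $t$, one can choose vectors $w^t,y^t$ and an index set $\Sigma_t\supseteq\Sigma_{t-1}$, where $\Sigma_0=\emptyset$, with the following properties.*

1. *$|\Sigma_t|\le25T^2t$, $w^t$ vanishes on $\Sigma_{t-1}$, and $y^t$ vanishes outside $\Sigma_t$.*
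2. *$(w^t)^{\mathrm T}y^t\ge0$, and $(w^s)^{\mathrm T}y^t=0$ for $s\ne t$.*
3. *If $w^t\neq0$, then $\|w^t\|_\infty\le1$ and $|w_i^t|\le1/(4T)$ outside $\Sigma_t$. Moreover, $w^t$ has an entry $\ge1/4$ and an entry $\le-1/4$ in $\Sigma_t\setminus\Sigma_{t-1}$.*
4. *Some linear combination $(w,y)$ of $(w^1,y^1),\dots,(w^t,y^t)$ satisfies $y=\Gamma(r-w)$.*

**Proof.** In round $t$, let the columns of $W$ be the nonzero earlier vectors $w^s$, and let those of $Y$ be the corresponding $y^s$. Let $O$ consist of $8T$ indices outside $\Sigma_{t-1}$ with the smallest entries $\Gamma_{ii}$, and put $\gamma=\max_{i\in O}\Gamma_{ii}$. Let $U$ be the complement of $\Sigma_{t-1}\cup O$, and put $m=16T^2\le|U|$. Define
$$\Xi=\Big\{\xi\in[0,1]^U:\sum_i\xi_i=m\Big\}.$$

For $\xi\in\Xi$, obtain $\Gamma_\xi$ from $\Gamma$ by multiplying its $i$th entry by $\xi_i/2$ for each $i\in U$. Define $\pi(\xi)$ and $\rho(\xi)$ by
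$$(W^{\mathrm T}\Gamma_\xi W+W^{\mathrm T}Y)\pi=W^{\mathrm T}\Gamma_\xi r,\qquad\rho=r-W\pi .\tag{16}$$
By (1) and (3), the rows of $W$ in $\Sigma_{t-1}$ have full column rank. By (2), $W^{\mathrm T}Y$ is nonnegative diagonal. The matrix in (16) is thus positive definite, and $\rho$ is continuous in $\xi$.

The existence theorem for variational inequalities on compact convex sets [17] gives a $\xi$ that maximizes the linear function $\xi'\mapsto\sum_i\xi_i'\rho_i(\xi)^2$ over $\Xi$. Fix this $\rho$. Among all maximizers with the same value of $W^{\mathrm T}\Gamma_\xi\rho$, replace $\xi$ by a vertex. Then (16) still holds with the same $\pi$ and $\rho$. At most $t$ entries of the vertex are fractional, so its support $B$ has at most $m+T$ elements.

Put $\Sigma_t=\Sigma_{t-1}\cup O\cup B$ and $H=(\sum_i\xi_i\rho_i^2)^{1/2}$. Since $\xi$ is a maximizer,
$$|\rho_i|\le H\quad(i\in U),\qquad |\rho_i|\le H/(4T)\quad(i\in U\setminus B).$$
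Let $\hat w_i=(1-\xi_i/2)\rho_i$ on $U$ and $\hat w_i=0$ elsewhere. Let $\hat y=\Gamma_\xi\rho-Y\pi$. Then
$$W^{\mathrm T}\hat y=0,\qquad Y\pi+\hat y=\Gamma(r-W\pi-\hat w),\qquad \hat w^{\mathrm T}\hat y\ge\gamma H^2/4 .$$

We use this positive inner product to create the two large entries. Let $P$ be the orthogonal projector of $\mathbb R^O$ onto the span of the columns of $\Gamma W$ restricted to $O$. Its trace is at most $T-1$, so two indices $i,i'\in O$ have $P_{ii},P_{i'i'}\le1/8$. Then $|P_{ii'}|\le1/8$ as well. Put $\zeta=\pm(I-P)(e_i-e_{i'})$, extended by zero, with the sign chosen so that $\zeta^{\mathrm T}\hat y\ge0$. We have $W^{\mathrm T}\Gamma\zeta=0$ and $\|\zeta\|^2\le2$. Also, $\zeta$ has an entry $\ge3/4$ and an entry $\le-3/4$.

Set
$$w^t=\hat w+H\zeta/3,\qquad y^t=\hat y-H\Gamma\zeta/3 .$$
Then $W^{\mathrm T}y^t=0$ and
$$(w^t)^{\mathrm T}y^t\ge\gamma H^2\big(\tfrac14-\tfrac29\big)\ge0 .$$
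For $s<t$, the vectors $w^t$ and $y^s$ have disjoint supports. The pair $(W\pi+w^t,\,Y\pi+y^t)$ satisfies (4). If $H=0$, then $w^t=0$. Otherwise, divide $w^t$ and $y^t$ by $H$ to obtain (3). □

### 6.2. Optimality of the exponent

**Theorem 2.** *Let $n\ge30$ and $q=-\mathbf 1$. Consider a deterministic algorithm that accesses $M$ only through at most $T=\lfloor(n/30)^{1/3}\rfloor$ Newton systems and outputs a point. Among the matrices with $v^{\mathrm T}Mv\ge\frac12\|v\|^2$ for all $v$ and $\|M\|\le100n^4$, there exist:*

1. *a matrix whose LCP has a unique solution $e_j$, with margin $1$, at distance more than $1/2$ from the output;*
2. *a symmetric matrix and an index $j$ for which the output is not a point $x\ge0$ with $Q(x)\le Q(e_j)+1/32$.*

**Proof.** We may assume that exactly $T$ systems are requested. Put $\kappa=1/(16n^4)$. We answer each by
$$v=w+\kappa y,\qquad Mv=v/2+y .$$
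With this substitution, (2) becomes
$$(I-D/2)w+\big(D+\kappa(I-D/2)\big)y=r .$$
Both coefficient matrices are positive diagonal, so Lemma 3(4) supplies a pair $(w,y)$. Let $W$ and $Y$ now contain all the vectors $w^t$ and $y^t$, and put $V=W+\kappa Y$. For any monotone $N$ with $NV=Y$, the systems for $M=I/2+N$ are nonsingular and have the given answers.

At least $5T^3$ indices lie outside $\Sigma_T$. Fewer than $2T$ unit vectors make an angle of less than $\pi/4$ with the range of $V$. At most one unit vector is within $1/2$ of the output. Choose $j\notin\Sigma_T$ such that $e_j$ is of neither kind.

We next construct $z$ with $W^{\mathrm T}z=0$, $z_j=1/2$, and $z_i\ge2$ for $i\ne j$. Start with $z_j=1/2$ and all other entries equal to $2$. For $t=T,\dots,1$, add an amount $\eta_t\ge0$ at one of the two positions in Lemma 3(3), so that $(w^t)^{\mathrm T}z=0$. Take $\eta_t=0$ if $w^t=0$. By Lemma 3(1), the equations already arranged are preserved. By Lemma 3(3),
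$$\eta_t\le8n+\frac1T\sum_{s>t}\eta_s .$$
Hence $\sum_t\eta_t\le8enT$ and $\|z\|\le24nT\le n^2$. In particular, $\kappa\|z\|^2\le1/16$.

*Result (1).* On $\mathcal S=\operatorname{range}V+\mathbb Re_j$, define $N_0$ by $N_0V=Y$ and $N_0e_j=z$. For any linear combination $(w,y)$ of the pairs, we have $(w+\kappa y)^{\mathrm T}y\ge\kappa\|y\|^2$. Thus $N_0$ is well defined and has norm at most $1/\kappa$ on the range of $V$. By the angle condition, its norm on $\mathcal S$ is at most $\sqrt2(1/\kappa+\|z\|)\le25n^4$.

Since $y_j=0$ and $w^{\mathrm T}z=0$, every real $t$ satisfies
$$(w+\kappa y+te_j)^{\mathrm T}(y+tz)\ge\kappa\|y\|^2-\kappa|t|\,\|y\|\,\|z\|+t^2/2\ge0 .$$
So $N_0$ is monotone on $\mathcal S$. With $\Pi$ the orthogonal projector onto $\mathcal S$, put
$$N=N_0\Pi-(N_0\Pi)^{\mathrm T}(I-\Pi).$$
This matrix extends $N_0$, has norm at most $50n^4$, and satisfies $v^{\mathrm T}Nv=(\Pi v)^{\mathrm T}N_0\Pi v\ge0$. For $M=I/2+N$, we have $f_j(e_j)=0$ and $f_i(e_j)\ge1$ for $i\neq j$. Thus $e_j$ is a solution with margin $1$. It is unique by strong monotonicity.

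*Result (2).* Append the column $x^\circ=e_j+\kappa z$ to $V$ and the column $z$ to $Y$. Then $C=V^{\mathrm T}Y$ is the sum of $\kappa Y^{\mathrm T}Y$ and a nonnegative diagonal matrix. Let $N=YC^\dagger Y^{\mathrm T}$, where $C^\dagger$ is the pseudoinverse. This matrix is symmetric, with $0\preceq N\preceq I/\kappa$ and $NV=Y$. Put $M=I/2+N$.

Using $Nx^\circ=z$ and $e_j=x^\circ-\kappa z$, we find
$$N_{jj}=\tfrac12-\kappa\|z\|^2+\kappa^2z^{\mathrm T}Nz\le\tfrac12 ,$$
so $Q(e_j)\le-1/2$. By convexity, $\frac12x^{\mathrm T}Nx\ge z^{\mathrm T}x-\frac12z^{\mathrm T}x^\circ$. For $x\ge0$, it follows that
$$Q(x)\ge\tfrac14\|x\|^2-\tfrac12x_j-\tfrac14-\tfrac1{32}=\tfrac14\|x-e_j\|^2-\tfrac12-\tfrac1{32}.$$
Thus $Q(x)\le Q(e_j)+1/32$ implies $\|x-e_j\|\le1/2$, which fails for the output. □

Both tasks in Theorem 2 are covered by Theorem 1 with $k=1$ and $L=O(\log n)$. Their deterministic complexity therefore lies between $\Omega(n^{1/3})$ and $O(n^{1/3}\log^6n)$ Newton systems.

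Systems of small dimension alone cannot achieve this rate. Say that a system (2) *involves* index $i$ if $D_{ii}>0$ or $r_i\ne0$.

**Proposition 6.** *If every system involves at most $d$ indices, a deterministic algorithm needs at least $(n-1)/d$ systems to solve all problems of the kind in Theorem 2(1).*

**Proof.** Obtain $M^{(j)}$ from $2nI$ by replacing column $j$ with $2\cdot\mathbf 1-e_j$. The Cauchy–Schwarz inequality gives $v^{\mathrm T}M^{(j)}v\ge\frac12\|v\|^2$, and $e_j$ is the solution, with margin $1$. A system that does not involve $j$ has $v_j=0$, so its answer is the same as for $2nI$. Fewer than $(n-1)/d$ systems leave two indices uninvolved, and the corresponding problems cannot be distinguished. □

## 7. Summary and future research

For monotone problems with a unique nondegenerate solution, a small or nearly known active set lowers the exponent of $n$ in the number of Newton systems from $1/2$ to $1/3$. No deterministic method that sees the matrix only through such systems can lower it further. This saving differs from the reduction of dimension in [1]: by Proposition 6, it requires some systems that involve many indices.

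Several questions remain. The dependence of (3) on $k$ and $L$ is not shown to be optimal, and the lower bounds do not cover randomized methods. For general nonsymmetric problems with degenerate solutions, Theorem 1(2) does not guarantee that $f(x)$ is nearly nonnegative. Finally, the constants are far too large for direct use and no numerical tests have been made. It would be useful to learn whether the update (6) helps with moderate parameter values.
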